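\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Inapproximability for Location-Restricted Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Location-Restricted Stable Matching (LRSM), students may work on the same project only if they have the same location. Castro showed that, unless P=NP, the minimum number of blocking pairs in an instance with $n$ agents cannot be approximated in polynomial time within $n^{1-\epsilon}$ for any fixed $\epsilon>0$. This holds even if all capacities and location populations equal two, collocated students share a preference list, and all projects share a preference list. We give a simpler, self-contained proof under the same restrictions. Our instance repeats a single layer many times, and a counting argument extracts a solution of an NP-complete problem from any layer that has no blocking agent. The same instance and estimate give Castro's $n^{1-\epsilon}$ bound for the number of blocking agents.
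\end{abstract}

\begin{IEEEkeywords}
stable matching, almost stable matching, master lists, hardness of approximation
\end{IEEEkeywords}

\section{Introduction}

Gale and Shapley \cite{gs} showed that students can always be assigned to colleges so that there is no \textit{blocking pair}, meaning a student and a college that would both gain by leaving the assignment for each other. Side constraints on the assignment can destroy this guarantee. One then asks for an ``almost stable'' matching, which satisfies the constraints with as few blocking pairs as possible \cite{abm,him}.

Castro \cite{castro} introduced one such constraint to model team projects: every student has a location, and each project must draw its whole team from one location. The main theorem of \cite{castro} says that, unless P=NP, the number of blocking pairs cannot be approximated in polynomial time within $n^{1-\epsilon}$, where $n$ counts the agents. It holds even when teams and locations have size two and preferences come from master lists, as specified in Section~\ref{sec:restrictions}.

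The only earlier proof we know is the original one. It adapts the Vertex Cover reduction of Hamada, Iwama, and Miyazaki \cite{him} for hospitals with lower quotas; Menon and Larson \cite{ml} use a related reduction for super-stability. The proof in \cite{castro} has seven families of agents and six lemmas. It builds a cyclic gadget for each edge, classifies the matchings of that gadget, and adds a block of dummy agents to penalize all unintended assignments.

In this paper we prove the same theorem with no such gadget or penalty block. We arrange the projects in identical layers and the students in corresponding tiers. An extra tier at the top pushes $K$ teams from each layer into the next. If some layer and its tier contain no blocking agent, then the positions of the pushed teams form a set of $K$ vertices that no arc of a given digraph leaves. Deciding whether such a set exists is NP-complete. We only need to examine the matching at one layer, and the argument treats blocking pairs and blocking agents together.

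Several ingredients come from earlier work. As in \cite{him,castro}, we tolerate a few blocking pairs and use long chains of displaced agents to repeat each violation many times. The digraph problem is a form of the all-neighbours knapsack problem of Borradaile, Heeringa, and Wilfong \cite{bhw}. The observation that agents who do not envy one another must have different favorites is familiar from envy-free house allocation \cite{gsv}. Our contribution is the layered instance and its analysis. The only result we use without proof is the NP-completeness of \textsc{Clique} \cite{karp}.

\section{Preliminaries}

\subsection{Basic Definitions}

We use the model of \cite{castro}. The \textit{agents} are students and projects, and $n$ denotes their total number. Each student has a location, each project has a capacity, and the capacities add up to the number of students. Every agent strictly ranks all agents of the other kind. A matching is \textit{feasible} if it gives each student one project and fills each project exactly to capacity with students of a single location.

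A student and a project form a \textit{blocking pair} if the student prefers that project to their own, and the project prefers that student to at least one of its assigned students. A \textit{blocking agent} is a member of some blocking pair. \textit{Min-BP LRSM} and \textit{Min-BA LRSM} ask for a feasible matching with the fewest blocking pairs and the fewest blocking agents, respectively. An \textit{$r(n)$-approximation algorithm} always returns a feasible matching whose cost is at most $r(n)$ times the optimum.

\subsection{Restrictions on LRSM Problems}
\label{sec:restrictions}

The problems \textit{L2 Min-BP Divisible ML-LRSM} and \textit{L2 Min-BA Divisible ML-LRSM} of \cite{castro} are the special cases in which:
\begin{itemize}
    \item all capacities are two and all locations have two students;
    \item the two students at a location rank the projects identically;
    \item all projects rank the students by one \textit{master list}.
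\end{itemize}
We call the two students at a location a \textit{local pair} $s=\{s^+,s^-\}$, and speak of the preferences of $s$. A feasible matching is then just a bijection between local pairs and projects. We say that a local pair \textit{holds} the project it is matched with.

\subsection{A Starting Example}

Take local pairs $r,s,t$, projects $p,q,q'$, and the master list
\[
r^+\; r^-\; s^+\; t^+\; s^-\; t^-.
\]
Let $s$ have the list $p\;q\;q'$ and let $t$ have the list $p\;q'\;q$. If either $s$ or $t$ holds $p$, then a student of the other blocks with $p$. If instead $r$ holds $p$, then $s$ and $t$ can take $q$ and $q'$, and none of their students blocks. Thus a conflict between two interleaved local pairs disappears when someone above both takes the contested project. Our reduction encodes each arc of a digraph as a conflict of this kind.

\section{Closed Sets}

A set $C$ of vertices of a digraph is \textit{closed} if no arc goes from $C$ to its complement. An instance of \textsc{Closed Set} consists of a loopless digraph $D$ with $m$ vertices and an integer $K$ with $2\le K<m$. It asks whether $D$ has a closed set of exactly $K$ vertices. The following is essentially \cite[Theorem 16]{bhw}, which also uses strongly connected components to simulate weights. We include a proof.

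\begin{theorem}
\label{thm:closed}
\textsc{Closed Set} is NP-complete.
\end{theorem}

\begin{IEEEproof}
The problem is clearly in NP. Take an instance of \textsc{Clique}, asking for $k$ mutually adjacent vertices in a graph $(U,E)$, and put $u=|U|$. We may assume that $2\le k<u$ and $|E|\ge\binom{k}{2}$, since the other cases are trivial. To build $D$, start with the vertex set $U$. For each edge of $E$, add a directed cycle on $u$ new vertices, with arcs from the cycle to both ends of the edge. Let $K=k+u\binom{k}{2}$, so that $2\le K<u+u|E|=m$.

The closed sets are exactly the sets made of some $a$ vertices of $U$ and the whole cycles of some $b$ edges among those vertices. Since $0\le a\le u$ and $0<k<u$, the size $a+ub$ equals $K$ exactly when $a=k$ and $b=\binom{k}{2}$. Such a choice exists if and only if there is a clique of size $k$.
\end{IEEEproof}

\section{Hardness of Divisible LRSM Problems}

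\subsection{Inapproximability of Min-BP Divisible LRSM}

\begin{theorem}[{\cite[Theorem 2]{castro}}]
\label{thm:bp}
Fix $\epsilon>0$. Unless P=NP, L2 Min-BP Divisible ML-LRSM has no polynomial-time $n^{1-\epsilon}$-approximation algorithm.
\end{theorem}

\emph{Proof.} We may assume that $\epsilon\le1$. Let $(D,K)$ be an instance of \textsc{Closed Set} with $D=(V,A)$ and $m=|V|$, and put
\[
B=(3m)^{\lceil 3/\epsilon\rceil}.
\]
The agents of our instance $I$ are listed in Figure~\ref{fig:agents}. The projects form \textit{layers} $P_1,\dots,P_{B+1}$, and the local pairs form \textit{tiers} $T_0,\dots,T_{B+1}$. There are $m(B+1)$ projects, each of capacity two, and equally many local pairs. Hence $n=3m(B+1)\le 6mB$, which is polynomial in $m$.

\begin{figure}[h]
\centering
\rule{\columnwidth}{0.3mm}
\[
\begin{array}{rll}
P_i\;= & \{p_{i,v}\mid v\in V\} & (1\le i\le B+1)\\[2pt]
T_i\;= & \{s_{i,v}\mid v\in V\} & (1\le i\le B)\\[2pt]
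T_0\;: & K \text{ local pairs} & \\[2pt]
T_{B+1}\;: & m-K \text{ local pairs} &
\end{array}
\]
\rule{\columnwidth}{0.3mm}
\caption{The layers of projects and tiers of local pairs in $I$.}
\label{fig:agents}
\end{figure}

The preferences are given in Figure~\ref{fig:prefs}. There $[X]$ lists a set $X$ in a fixed order, the same wherever it appears, and $T_i^+$ and $T_i^-$ are the sets of students $s^+$ and $s^-$ with $s\in T_i$. We also write
\[
N_{i,v}=\{p_{i,w}\mid (v,w)\in A\}.
\]
Call $[P_1]\cdots[P_{B+1}]$ the \textit{default order}. The list of $s_{i,v}$ differs from it only by a rearrangement of $P_i\cup P_{i+1}$. The instance $I$ satisfies all the restrictions of Section~\ref{sec:restrictions} and can be built in polynomial time.

\begin{figure}[h]
\centering
\rule{\columnwidth}{0.3mm}
\[
\begin{array}{rl}
\text{projects}: & [T_0^+]\,[T_0^-]\;[T_1^+]\,[T_1^-]\cdots[T_{B+1}^+]\,[T_{B+1}^-]\\[4pt]
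T_0,\,T_{B+1}: & [P_1]\cdots[P_{B+1}]\\[4pt]
s_{i,v}: & [P_1]\cdots[P_{i-1}]\;\;p_{i,v}\;\;[N_{i,v}]\;\;p_{i+1,v}\;\;\text{rest}
\end{array}
\]
\rule{\columnwidth}{0.3mm}
\caption{The preferences in $I$, best first. Here ``rest'' lists the remaining projects in the default order.}
\label{fig:prefs}
\end{figure}

\subsubsection{Preparatory Lemmas}

In both lemmas, we fix an arbitrary feasible matching of $I$.

\begin{lemma}
\label{lem:block}
Let $s\in T_i$, and let $p$ be a project held by a local pair $t\in T_j$. Some student of $s$ blocks with $p$ if and only if $s$ prefers $p$ to its own project and $i\le j$.
\end{lemma}

\begin{IEEEproof}
The better student of $s$ is $s^+$, and the worse student of $p$ is $t^-$. The master list has $s^+$ before $t^-$ exactly when $i\le j$.
\end{IEEEproof}

\begin{lemma}
\label{lem:layer}
Suppose that, for some $1\le i\le B$, no student in $T_i$ and no project in $P_i$ is a blocking agent. Then $D$ has a closed set of size $K$.
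\end{lemma}

\begin{IEEEproof}
Let $Z$ be the set of projects held by the tiers $T_0,\dots,T_{i-1}$, so that $|Z|=(i-1)m+K$. The \textit{favorite} of a local pair is the first project on its list that is outside $Z$. Each local pair in $T_i$ holds a project outside $Z$, and by Lemma~\ref{lem:block} it would block with any better project outside $Z$. So each holds its favorite, and therefore
\begin{equation}
\label{eq:distinct}
\text{the local pairs in $T_i$ have distinct favorites.}
\end{equation}

We first determine $Z$. All $m\ge2$ lists in $T_i$ begin with $[P_1]\cdots[P_{i-1}]$. By \eqref{eq:distinct}, this common prefix lies inside $Z$. That leaves exactly $K$ other projects in $Z$. As $K<m$, some $p\in P_i$ is outside $Z$. Every local pair in $T_0,\dots,T_{i-1}$ prefers $p$ to all projects in layers after $P_i$. If it held one of those projects, then $p$ would be a blocking agent by Lemma~\ref{lem:block}. Hence
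\[
Z=P_1\cup\dots\cup P_{i-1}\cup\{p_{i,v}\mid v\in C\}
\]
for some $C\subseteq V$ with $|C|=K$.

Suppose now that some $v\in C$ has an arc leaving $C$. Then $p_{i,v}\in Z$ and $N_{i,v}\not\subseteq Z$, so the favorite of $s_{i,v}$ is $p_{i,w}$ for some $w\notin C$. But $p_{i,w}$ is also the favorite of $s_{i,w}$, contradicting \eqref{eq:distinct}. Thus $C$ is closed.
\end{IEEEproof}

\subsubsection{Gap for Inapproximability}

We now bound the cost in the ``yes'' and ``no'' cases.

\begin{lemma}
\label{lem:yes}
If $D$ has a closed set $C$ of size $K$, then $I$ has a feasible matching with at most $2m^2$ blocking pairs and at most $4m$ blocking agents.
\end{lemma}

\begin{IEEEproof}
For $1\le i\le B$, match $s_{i,v}$ with $p_{i+1,v}$ if $v\in C$, and with $p_{i,v}$ otherwise. The projects left over are the $K$ projects $p_{1,v}$ with $v\in C$ and the $m-K$ projects $p_{B+1,v}$ with $v\notin C$. Give the former to $T_0$ and the latter to $T_{B+1}$, in any order. In this feasible matching, $p_{i,v}$ is held by tier $T_{i-1}$ if $v\in C$, and by tier $T_i$ otherwise.

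Consider a project that $s_{i,v}$ prefers to its own. Either it lies in a layer before $P_i$, or $v\in C$ and it lies in $\{p_{i,v}\}\cup N_{i,v}$. In the second case it is $p_{i,w}$ with $w\in C$, because $C$ is closed. In both cases it is held by a tier before $T_i$. By Lemma~\ref{lem:block}, no student in $T_1,\dots,T_B$ blocks.

Only the $2m$ students in $T_0\cup T_{B+1}$ remain. Those in $T_0$ can block only with projects in $P_1$, since they hold projects in that layer and rank it first. Those in $T_{B+1}$ can block only with projects held by $T_{B+1}$, which lie in $P_{B+1}$. This gives at most $2m\cdot m$ blocking pairs, involving at most $2m$ students and $2m$ projects.
\end{IEEEproof}

\begin{lemma}
\label{lem:no}
If $D$ has no closed set of size $K$, then every feasible matching of $I$ has at least $B$ blocking agents and at least $B/2$ blocking pairs.
\end{lemma}

\begin{IEEEproof}
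Lemma~\ref{lem:layer} gives a different blocking agent for each $i=1,\dots,B$, and each blocking pair contains only two agents.
\end{IEEEproof}

Run an $n^{1-\epsilon}$-approximation algorithm on $I$. We have $n\le6mB$ and $B^\epsilon\ge27m^3$. So in the ``yes'' case, by Lemma~\ref{lem:yes}, the cost of its output is at most
\begin{equation}
\label{eq:gap}
2m^2n^{1-\epsilon}\;\le\;12m^3B^{1-\epsilon}\;\le\;\frac{12}{27}B\;<\;\frac{B}{2}.
\end{equation}
In the ``no'' case the cost is at least $B/2$, by Lemma~\ref{lem:no}. A polynomial-time algorithm with this ratio would therefore decide \textsc{Closed Set} in polynomial time, and Theorem~\ref{thm:closed} would give P=NP. This completes the proof of Theorem~\ref{thm:bp}. \hfill\IEEEQED

\begin{remark}
The optimum of $I$ is always positive. Indeed, $T_0$ contains two local pairs with the same list, and one of them blocks with the project of the other. The proof thus does not depend on how the approximation ratio is defined for instances with optimum zero.
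\end{remark}

\subsection{Inapproximability of Min-BA Divisible LRSM}

\begin{theorem}[{\cite[Theorem 3]{castro}}]
\label{thm:ba}
Fix $\epsilon>0$. Unless P=NP, L2 Min-BA Divisible ML-LRSM has no polynomial-time $n^{1-\epsilon}$-approximation algorithm.
\end{theorem}

\begin{IEEEproof}
Assume again that $\epsilon\le1$, and use the same instance $I$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the optimum is at most $4m\le2m^2$ in the ``yes'' case and at least $B$ in the ``no'' case. Inequality \eqref{eq:gap} shows that an $n^{1-\epsilon}$-approximation distinguishes the two.
\end{IEEEproof}

\section{Concluding Remarks}

The students in our instances nearly agree with one another. For $0<\epsilon\le1$, each student's list is obtained from one common order by rearranging at most $2m\le n^{\epsilon/3}$ consecutive entries. Theorems~\ref{thm:bp} and~\ref{thm:ba} therefore hold under this further restriction.

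There are at most $n$ blocking agents, but there can be quadratically many blocking pairs. Whether the exponent in Theorem~\ref{thm:bp} is the best possible was asked in \cite{castro}, and our proof does not settle it. Nor does it address the problem, also raised there, of counting only blocking students, since Lemma~\ref{lem:layer} uses the hypothesis on projects as well.

\end{document}
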